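# LQG Risk-Sensitive Mean Field Games with Common Noise: Uniqueness of the Equilibrium below the Riccati Blow-up Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic-Gaussian (LQG) mean field games with common noise and exponential costs. There are finitely many types of risk-averse or risk-seeking agents, with nonnegative quadratic costs and sub-Gaussian initial states. Ren and Firoozi (2024) construct a linear equilibrium from a solution of a coupled Riccati system. The best response to a general random mean field is not linear, so their construction does not exclude other equilibria. Let $T^*$ be the lifetime of the Riccati system. We prove that, on every horizon $T<T^*$, the Riccati feedback is the only possible equilibrium with square-integrable adapted controls and finite costs. It is an equilibrium exactly when its costs are finite, which holds for bounded initial states. No further smallness or monotonicity condition is needed.

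The Riccati condition is also necessary, in the following sense. At $T=T^*$ some bounded initial states admit no equilibrium. For $T>T^*$ and nondegenerate noise there is no equilibrium at all. For one type with a scalar state we give an explicit condition under which $T^*=\infty$. For an interbank model we compute $T^*$ and show that, when $T<T^*$, the equilibrium market state does not depend on risk sensitivity.

**Keywords:** risk sensitivity, mean field games, common noise, uniqueness, Riccati equations, interbank market.

## 1. Introduction

### 1.1. Literature Review

Mean field game (MFG) theory replaces a game among many small agents by a control problem for a representative agent, together with a consistency condition (Huang et al., 2006; Lasry and Lions, 2007). Under common noise the mean field is a stochastic process, and an equilibrium may depend on more common information than the noise itself (Carmona et al., 2016). In risk-neutral LQG models the equilibrium conditions remain linear. A solution of the Riccati equation decouples them and gives existence and uniqueness together. See Huang and Zhou (2020) for the role of Riccati solvability, and Liu and Firoozi (2026) for recent results with common noise.

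Exponential costs were introduced in LQG control by Jacobson (1973) and in MFGs by Tembine et al. (2014). When the mean field is deterministic, the LQG best response is affine and consistency is a linear boundary value problem. This problem is solved under smallness, contraction or monotonicity conditions by Djehiche and Tembine (2014), Moon and Başar (2017) and, on graphons, Chen and Huang (2026). Wang and Huang (2025) rescale the $N$-agent Riccati equations and obtain $O(1/N)$-Nash equilibria. Delarue and Lavigne (2026) prove existence, and uniqueness under monotonicity, for a related robust game without common noise, in which the population law is taken under a worst-case measure. Portfolio and pricing games with exponential utility lead to mean field quadratic backward equations of a different form (Sekine, 2026; Zhang, 2026).

The works closest to ours allow a random mean field. In Liu et al. (2023) the randomness comes from a major agent, and in Ren and Firoozi (2024) from a common noise. Both use a first-order condition and a change of measure to obtain a linear equilibrium from a Riccati system. The main result of Ren and Firoozi (2024, Theorems 3–5) concerns risk-averse agents and presupposes that this system is solvable. To our knowledge, it has remained open whether their game has other equilibria, and whether equilibria survive a blow-up of the Riccati system. They also propose risk-seeking agents as a subject for further work.

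### 1.2. Problem Description

We consider the infinite-population game of Ren and Firoozi (2024) and admit all square-integrable adapted controls. Each type may be risk-averse or risk-seeking, and the common filtration may contain signals other than the common noise. Throughout, the quadratic costs are nonnegative, the initial states are sub-Gaussian, and an equilibrium is required to have finite costs. With $T^*$ the lifetime of the Riccati system, our contributions are as follows.

- Every equilibrium coincides with the Riccati feedback at almost all times $t$ with $T-t<T^*$ (Theorem 4).
- For $T<T^*$ there is at most one equilibrium, and we give a necessary and sufficient condition for its existence. For $T=T^*$ existence fails for some bounded initial states. For $T>T^*$ and nondegenerate noise it fails for all initial states (Theorem 5).
- For one type with a scalar state, $T^*=\infty$ if the tracking coefficient is at most one and the product of risk sensitivity and total noise variance is at most $BR^{-1}B^\top$ (Theorem 6).
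- For the interbank model we compute $T^*$ and the equilibrium (Proposition 7).

The difficulty is that each agent optimizes under its own exponentially tilted measure, while the mean field is an average under the original measure. The densities are unbounded and depend on the unknown equilibrium. We first show that optimality forces Gaussian tails near the terminal time. We then estimate the errors in the exponential value and in the adjoint jointly. After truncation at level $\lambda$, errors grow by at most $e^{c\tau\lambda}$ over a time $\tau$, while the truncation error is of order $e^{-c'\lambda}$. For small $\tau$ the errors must therefore vanish.

Several ingredients come from earlier work. The form of the first-order condition is that of Liu et al. (2023) and Ren and Firoozi (2024), and the change of measure follows Duncan (2013). Comparing an arbitrary solution with a smooth decoupling field is the method of Ma et al. (1994) and Cardaliaguet et al. (2019). Balancing a Gronwall factor against a truncation error is familiar from locally Lipschitz backward equations (Bahlali, 2001).

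### 1.3. Paper Organization

Section 2 recalls the finite-population model that motivates the problem. Section 3 defines the infinite-population game, to which all our results refer. Section 4 proves the main theorems, Section 5 treats the interbank market, and Section 6 concludes.

## 2. Finite-Population Model

Write $|a|_Q^2=a^\top Qa$. In Ren and Firoozi (2024), $N$ agents belong to $K$ types, whose proportions converge to $\pi_1,\dots,\pi_K$. An agent $i$ of type $k$ has dynamics

$$dx^i_t=\big(A_kx^i_t+F_kx^{[N]}_t+B_ku^i_t+b_k(t)\big)dt+\sigma_kdw^i_t+\sigma_0dw^0_t,$$

where $x^{[N]}$ is the average state. With $z^i=x^i-H_kx^{[N]}-\eta_k$, it minimizes

$$\gamma_k\log\mathbb E\exp\Big\{\frac1{2\gamma_k}\Big(|z^i_T|^2_{\hat Q_k}+\int_0^T\big(|z^i_t|^2_{Q_k}+2(z^i_t)^\top S_ku^i_t+|u^i_t|^2_{R_k}\big)dt\Big)\Big\}.$$

Here $\gamma_k>0$, $R_k>0$, $\hat Q_k\ge0$ and $Q_k-S_kR_k^{-1}S_k^\top\ge0$. In the limit, $x^{[N]}$ is replaced by $\sum_l\pi_l\bar x^l$, where $\bar x^l$ is the mean field of type $l$.

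For a given mean field, take $u^i+R_k^{-1}S_k^\top z^i$ as the new control. This is a bijection of the square-integrable adapted controls. It keeps the drift affine, removes the cross term, and replaces $Q_k$ by $Q_k-S_kR_k^{-1}S_k^\top$. The limiting game is therefore a special case of the following model, with $\theta_k=1/\gamma_k$.

## 3. Infinite-Population Model

### 3.1. Dynamics

Let $\bar x=(\bar x^1,\dots,\bar x^K)$ take values in $\mathbb R^{Kn}$. The representative agent of type $k$ has state $x^k_t\in\mathbb R^n$ and control $u^k_t\in\mathbb R^m$, with

$$dx^k_t=\big(A_kx^k_t+F_k\bar x_t+B_ku^k_t+b_k(t)\big)dt+\sigma_kdw^k_t+\sigma_{0,k}dw^0_t,\qquad t\in[0,T].\tag{1}$$

The matrices are constant, $F_k\in\mathbb R^{n\times Kn}$, and $b_k$ is continuous. Let $\bar\sigma$ be the matrix with block rows $\sigma_{0,1},\dots,\sigma_{0,K}$, and set

$$X^k=\begin{bmatrix}x^k\\ \bar x\end{bmatrix},\qquad W^k=\begin{bmatrix}w^k\\ w^0\end{bmatrix},\qquad \Sigma_k=\begin{bmatrix}\sigma_k&\sigma_{0,k}\\0&\bar\sigma\end{bmatrix}.$$

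### 3.2. Filtration

The common filtration $\mathbb F^0$ and the agents' filtrations $\mathbb F^k\supset\mathbb F^0$ satisfy the usual conditions on a space $(\Omega,\mathcal F,\mathbb P)$. We write $\mathbb E^k_t=\mathbb E[\,\cdot\mid\mathcal F^k_t]$ for $k=0,\dots,K$.

**Assumption 1.** For each type $k$, the process $W^k$ is a standard $\mathbb F^k$-Brownian motion, $w^0$ is $\mathbb F^0$-adapted, and $x^k_0$ is $\mathcal F^k_0$-measurable. The pair $(x^k_0,w^k)$ is independent of $\mathcal F^0_T$. For every $t$, the $\sigma$-fields $\mathcal F^k_t$ and $\mathcal F^0_T$ are conditionally independent given $\mathcal F^0_t$.

This holds for the natural filtrations, and it also allows public signals and private randomization. It implies that $\mathbb E^0_T=\mathbb E^0_t$ on $\mathcal F^k_t$-measurable variables, and that $\mathbb E^k_t=\mathbb E^0_t$ on $\mathcal F^0_T$-measurable variables.

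**Assumption 2.** There is $a>0$ such that $\mathbb E\exp(a|x^k_0|^2)<\infty$ for all $k$.

The admissible set $\mathcal U^k$ consists of all $\mathbb F^k$-progressive controls with $\mathbb E\int_0^T|u_t|^2dt<\infty$.

### 3.3. Cost Functional

The cost-to-go and the cost functional are

$$C^k_t=g_k(X^k_T)+\int_t^T\Big(\ell_k(X^k_s)+\tfrac12|u^k_s|^2_{R_k}\Big)ds,\qquad J_k(u^k;\bar x)=\frac1{\theta_k}\log\mathbb E\,e^{\theta_kC^k_0}.$$

**Assumption 3.** For each $k$, $\theta_k\ne0$ and $R_k>0$. The functions $\ell_k$ and $g_k$ are nonnegative polynomials of degree at most two.

Type $k$ is risk-averse if $\theta_k>0$ and risk-seeking if $\theta_k<0$. Assumptions 1–3 are in force throughout.

### 3.4. Mean Field Dynamics

**Definition 1.** An *equilibrium* consists of a continuous $\mathbb F^0$-adapted process $\bar x$ with $\mathbb E\sup_t|\bar x_t|^2<\infty$ and controls $u^k\in\mathcal U^k$ such that, for all $k$ and $t$,

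$$J_k(u^k;\bar x)=\inf_{u\in\mathcal U^k}J_k(u;\bar x)<\infty,\qquad \bar x^k_t=\mathbb E^0_tx^k_t.$$

Finiteness excludes the vacuous case in which every control has infinite cost. It is automatic for risk-seeking types. In an equilibrium, conditioning (1) on $\mathcal F^0_T$ gives

$$d\bar x^k_t=\big(A_k\bar x^k_t+F_k\bar x_t+B_k\bar u^k_t+b_k(t)\big)dt+\sigma_{0,k}dw^0_t,\qquad \bar x^k_0=\mathbb Ex^k_0,\tag{2}$$

where $\bar u^k_t=\mathbb E^0_tu^k_t$. We write $\bar u=(\bar u^1,\dots,\bar u^K)$.

**Remark 1.** Best responses need not be affine. Take $T=2$, $dx=u\,dt$, $R=1$, $\ell=0$, $g=\frac12(x-\bar x)^2$ and $\theta>0$. Let $\bar x_t=\pm(t-1)_+$, with a fair sign revealed at time $1$. The optimal control on $[0,1]$ is the constant $u$ solving

$$2u+x_1+\tanh(\theta x_1/2)=0,\qquad x_1=x_0+u.$$

Thus the fixed point problem in Definition 1 is nonlinear.

## 4. Solutions to the Infinite-Population Model

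When one type is fixed we drop the index $k$ and write $\mathbb E_t=\mathbb E^k_t$. The letter $c$ denotes deterministic constants that may change from line to line. A variable $Z$ is *conditionally integrable* if $\mathbb E_t|Z|<\infty$ a.s. Statements about such variables reduce to the integrable case on the events $\{\mathbb E_t|Z|\le j\}$.

### 4.1. Optimal Control Action

Fix an equilibrium and a type. Define $\mathbb Q$ by $d\mathbb Q/d\mathbb P=e^{\theta C_0}/\mathbb Ee^{\theta C_0}$, so that

$$\mathbb E^{\mathbb Q}_tZ=\frac{\mathbb E_t[e^{\theta C_t}Z]}{\mathbb E_te^{\theta C_t}}.$$

Set

$$P_t=e^{A^\top(T-t)}\partial_xg(X_T)+\int_t^Te^{A^\top(s-t)}\partial_x\ell(X_s)\,ds.$$

Let $C^\circ_t$ be the cost-to-go from $t$ of the control $u\mathbf 1_{[0,t)}$, and put

$$V_t=\theta^{-1}\log\mathbb E_te^{2\theta C^\circ_t}\quad\text{if }\theta>0,\qquad\qquad V_t=\mathbb E_tC^\circ_t\quad\text{if }\theta<0.$$

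A small perturbation of a control with finite cost may have infinite cost. We therefore differentiate only along segments that lead to controls with finite conditional cost.

**Theorem 1 (First-order condition).** Suppose that $V_t<\infty$ a.s. for some $t$. Then $p_s=\mathbb E^{\mathbb Q}_sP_s$ is well defined for $s\in[t,T]$, and

$$|p_t|^2\le cV_t,\qquad u_s=-R^{-1}B^\top p_s\quad\text{a.e. on }[t,T]\times\Omega.\tag{3}$$

The constant $c$ does not depend on $t$.

*Proof.* A nonnegative quadratic polynomial $\ell$ satisfies $|\nabla\ell|^2\le c\ell$ and $\ell(X+Z)\le2\ell(X)+c|Z|^2$. The first inequality, applied to $\ell$ and $g$, gives

$$\sup_{s\ge t}|P_s|^2\le cC_t.\tag{4}$$

Put $\psi(z)=e^{\theta z}/\theta$. If $u'$ is admissible, agrees with $u$ before $t$, and has cost-to-go $C'_t$, then

$$\mathbb E_t\psi(C'_t)\ge\mathbb E_t\psi(C_t)\quad\text{a.s.}\tag{5}$$

Otherwise, switching to $u'$ on the $\mathcal F_t$-event where (5) fails would lower $J$.

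Take $u'=u\mathbf 1_{[0,t)}+\omega\mathbf 1_{[t,T]}$ with $\omega$ bounded and progressive. Then $C'_t\le2C^\circ_t+c\|\omega\|_\infty^2$. By variation of constants and Fubini's theorem, the cost-to-go of $u+\varepsilon(u'-u)$ is $C_t+\varepsilon d_1+\varepsilon^2d_2$, where

$$d_1=\int_t^T(\omega_s-u_s)^\top(Ru_s+B^\top P_s)\,ds,\qquad d_2\ge0,\qquad d_1+d_2=C'_t-C_t.$$

By (5), the quotients $\varepsilon^{-1}[\psi(C_t+\varepsilon d_1+\varepsilon^2d_2)-\psi(C_t)]$, $0<\varepsilon\le1$, have nonnegative conditional means. If $\theta<0$, they are dominated by the integrable variable $|d_1|+d_2$. If $\theta>0$, convexity shows that they decrease as $\varepsilon\downarrow0$ and are at most $\psi(C'_t)-\psi(C_t)$. This bound is conditionally integrable because $V_t<\infty$. By dominated or monotone convergence, the limit $e^{\theta C_t}d_1$ is conditionally integrable and

$$\mathbb E^{\mathbb Q}_td_1\ge0.\tag{6}$$

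We next show that $\mathbb E^{\mathbb Q}_tC_t\le V_t$. Take $\omega=0$. If $\theta>0$, then

$$e^{\theta C_t}d_1\le e^{\theta C_t}(C^\circ_t-C_t)\le\psi(C^\circ_t)-\psi(C_t).$$

Hence $\mathbb E^{\mathbb Q}_t[C^\circ_t-C_t]$ is finite and nonnegative. Write $C_t=2(C_t-C^\circ_t)+(2C^\circ_t-C_t)$. Jensen's inequality and $C_t\ge0$ give

$$\theta\,\mathbb E^{\mathbb Q}_tC_t\le\log\mathbb E^{\mathbb Q}_te^{2\theta C^\circ_t-\theta C_t}=\log\frac{\mathbb E_te^{2\theta C^\circ_t}}{\mathbb E_te^{\theta C_t}}\le\theta V_t.$$

If $\theta<0$, Jensen's inequality under $\mathbb Q$, then (5), and then Jensen's inequality under $\mathbb P$ give

$$\mathbb E^{\mathbb Q}_tC_t\le\theta^{-1}\log\mathbb E_te^{\theta C_t}\le\theta^{-1}\log\mathbb E_te^{\theta C^\circ_t}\le V_t.$$

With (4), this shows that $p$ is well defined and that $|p_t|^2\le cV_t$. It also shows that the terms of $d_1$ containing $\omega$ and $u$ are separately conditionally $\mathbb Q$-integrable. Replacing $\omega$ in (6) by all its real multiples yields

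$$\mathbb E^{\mathbb Q}_t\int_t^T\omega_s^\top(Ru_s+B^\top p_s)\,ds=0.$$

Choosing for $\omega$ the componentwise sign of $Ru+B^\top p$ completes the proof. $\square$

The next result gives the tail bound on which the uniqueness proof rests. It does not use the Riccati system.

**Theorem 2 (Gaussian bound).** For every equilibrium there are a time $t_0<T$, a constant $c_0>0$ and a random variable $\mathcal A\ge1$ with $\mathbb E^0_{t_0}e^{c_0\mathcal A}<\infty$ a.s. such that the following holds. For every $k$ and $t\in[t_0,T]$, almost surely,

$$V^k_t<\infty,\qquad |X^k_t|^2\le\mathcal A,\qquad |p^k_t|^2\le\mathcal A.$$

Moreover, $|\bar u_t|^2\le\mathcal A$ a.e. on $[t_0,T]\times\Omega$.

*Proof.* Gronwall's inequality in (1) and (2) gives, for every type,

$$C^\circ_t\le c\Big(1+|X_t|^2+(T-t)\int_t^T|\bar u_r|^2dr+\sup_{r\in[t,T]}|W_r-W_t|^2\Big).\tag{7}$$

Define

$$\Gamma=\sum_{k:\,\theta_k>0}\int_0^T|u^k_r|^2dr,\qquad \mu_t=1+\sum_k\mathbb E^0_t|x^k_t|^2,\qquad \alpha_t=\sum_k\mathbb E^0_t\int_t^T|u^k_r|^2dr.$$

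Since the costs are finite and $R_k>0$, the variable $\Gamma$ has a finite exponential moment of some positive order. Also $|\bar x_t|^2\le\mu_t$.

*Step 1: risk-seeking types.* If $\theta_k<0$, then (7), Assumption 1 and Theorem 1 give

$$|p^k_t|^2\le cV^k_t\le c\big(1+|X^k_t|^2+\alpha_t\big),\qquad t\in[0,T].\tag{8}$$

The same bound holds a.e. for $|u^k_t|^2$. For $r\ge t$ we have $\mathbb E^0_t\alpha_r\le\alpha_t$, and (1)–(2) give $\mathbb E^0_t|X^k_r|^2\le c(\mu_t+\alpha_t)$. Therefore

$$\alpha_t\le\mathbb E^0_t\Gamma+c(T-t)(\mu_t+\alpha_t).$$

Fix $s\in[0,T)$ with $c(T-s)\le\frac12$. Since $\alpha_t<\infty$ a.s.,

$$\alpha_t\le2\,\mathbb E^0_t\Gamma+\mu_t,\qquad t\in[s,T].\tag{9}$$

*Step 2: the states at time $s$.* Call $Z\ge0$ *light* if $\mathbb E^0_se^{aZ}<\infty$ a.s. for some constant $a>0$. Finite $\mathcal F^0_s$-measurable variables are light, as are sums and constant multiples of light variables. If $Z$ is light, so is $\mathbb E^0_TZ$, by Jensen's inequality. If $\mathbb E^0_se^{2aZ}<\infty$ a.s., Doob's $L^2$ inequality shows that

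$$\sup_{t\ge s}\log\mathbb E^k_te^{aZ}\quad\text{is light for }k=0,\dots,K.\tag{10}$$

In particular $\sup_{t\ge s}\mathbb E^0_tZ$ is light.

The variable

$$Z_0=\sup_{t\le s}\Big(|\bar x_t|^2+\sum_k\mathbb E^0_t\int_0^T|u^k_r|^2dr\Big)$$

is finite and $\mathcal F^0_s$-measurable. Apply Gronwall's inequality to (1) on $[0,s]$, bounding the control by (8) if $\theta_k<0$ and by $\Gamma$ otherwise. This gives

$$|x^k_s|^2\le c\Big(1+|x^k_0|^2+\Gamma+Z_0+\sup_t|W^k_t|^2\Big).$$

By Assumption 2, $|x^k_s|^2$ is light.

*Step 3: the states after time $s$.* The variables

$$Z_1=1+\Gamma+\sup_{t\ge s}\mathbb E^0_t\Gamma+\sum_k\Big(|x^k_s|^2+\sup_t|W^k_t|^2\Big),\qquad \bar Z_1=\mathbb E^0_TZ_1$$

are light. By (1), (8) and (9), for $t\ge s$,

$$\sum_k\Big(|x^k_t|^2+\int_s^t|u^k_r|^2dr\Big)\le cZ_1+c\int_s^t\Big(\sum_k|x^k_r|^2+\mu_r\Big)dr.\tag{11}$$

Condition (11) on $\mathcal F^0_T$ and apply Gronwall's inequality. We obtain $\mu_t\le c\bar Z_1$ on $[s,T]$ and $\int_s^T|\bar u_r|^2dr\le c\bar Z_1$. A second application, to (11) itself, gives

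$$\sup_{t\ge s}|X^k_t|^2\le c(Z_1+\bar Z_1).$$

By (8) and (9), the same bound holds for $V^k_t$ when $\theta_k<0$ and $t\ge s$.

*Step 4: risk-averse types.* Let $\theta_k>0$. When $T-t$ is small, the Brownian term in (7) has a bounded exponential moment of order $4\theta_kc$. The Cauchy–Schwarz inequality then gives

$$V^k_t\le c\big(1+|X^k_t|^2\big)+c\log\mathbb E^k_te^{c(T-t)\bar Z_1}.$$

Choose $t_0\in[s,T)$ so close to $T$ that this holds on $[t_0,T]$ and that (10) applies to $\bar Z_1$ with $a=c(T-t_0)$. Then one light variable bounds all the $V^k_t$ with $t\ge t_0$.

By Theorem 1, a light variable $Z_2$ bounds $|X^k_t|^2$ and $|p^k_t|^2$ for all $k$ and $t\ge t_0$. By (3), $|\bar u_t|^2\le c\,\mathbb E^0_TZ_2$ a.e. on $[t_0,T]\times\Omega$. Take $\mathcal A=1+Z_2+c\,\mathbb E^0_TZ_2$, which is light. Finally, $\mathbb E^0_se^{c_0\mathcal A}<\infty$ a.s. implies $\mathbb E^0_{t_0}e^{c_0\mathcal A}<\infty$ a.s. $\square$

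### 4.2. Change of Measure

Put $\mathcal B_k=B_kR_k^{-1}B_k^\top$. For $X=(x,\bar x)$, consider quadratic functions

$$U_k(t,X)=\tfrac12X^\top\mathbf H_k(t)X+\mathbf h_k(t)^\top X+\Psi_k(t),\qquad \mathbf H_k=\begin{bmatrix}\Pi_k&\Lambda_k\\ \Lambda_k^\top&\Delta_k\end{bmatrix}=\mathbf H_k^\top.$$

They define feedback laws and a mean field drift $\beta=(\beta^1,\dots,\beta^K)$ by

$$\varphi_k=-R_k^{-1}B_k^\top\partial_xU_k,\qquad \beta^k(t,\bar x)=A_k\bar x^k+F_k\bar x+b_k(t)+B_k\varphi_k(t,\bar x^k,\bar x).$$

We require $U_k(T,\cdot)=g_k$ and

$$\begin{aligned}\partial_tU_k&+(A_kx+F_k\bar x+b_k)^\top\partial_xU_k+\beta^\top\partial_{\bar x}U_k+\ell_k-\tfrac12|\partial_xU_k|^2_{\mathcal B_k}\\&+\tfrac12\operatorname{tr}(\Sigma_k\Sigma_k^\top\mathbf H_k)+\tfrac{\theta_k}2|\Sigma_k^\top\nabla U_k|^2=0.\end{aligned}\tag{12}$$

The terms of degree two give the *Riccati system*

$$-\dot{\mathbf H}_k=\mathbf H_k\mathbf A_k+\mathbf A_k^\top\mathbf H_k+\nabla^2\ell_k-\mathbf H_k\Big(\begin{bmatrix}\mathcal B_k&0\\0&0\end{bmatrix}-\theta_k\Sigma_k\Sigma_k^\top\Big)\mathbf H_k,\qquad \mathbf H_k(T)=\nabla^2g_k.\tag{13}$$

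Here $\mathbf A_k=\begin{bmatrix}A_k&F_k\\0&\bar A\end{bmatrix}$. The $l$-th block row of $\bar A$ is $(A_l-\mathcal B_l\Pi_l)\mathbf e_l+F_l-\mathcal B_l\Lambda_l$, where $\mathbf e_l\bar x=\bar x^l$.

**Definition 2.** The *critical horizon* $T^*\in(0,\infty]$ is the lifetime of the autonomous system (13) in the reversed time $T-t$. We set $\mathcal I=\{t\in[0,T]:T-t<T^*\}$.

The number $T^*$ does not depend on $T$, on the $b_k$, or on the initial states. Given the $\mathbf H_k$, the equations for the $\mathbf h_k$ are linear, and the $\Psi_k$ follow by integration. Hence (12) has a unique quadratic solution on $\mathcal I$.

**Remark 2.** For the data of Section 2, (13) is the system for $(\Pi,\Lambda,\Delta)$ in Ren and Firoozi (2024, Theorem 3), apart from two apparent misprints in their equation for $\Delta$. There the terms containing $\bar A$ have the opposite sign, and $2(F_k^\pi)^\top\Lambda$ stands in place of its symmetric part.

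Let $\bar x$ be any process as in Definition 1, not necessarily an equilibrium, with

$$d\bar x_t=\big(\beta(t,\bar x_t)+\delta_t\big)dt+\bar\sigma\,dw^0_t\quad\text{on }\mathcal I.$$

Fix a type and an admissible control $u$. Put $v_t=u_t-\varphi(t,X_t)$ and $\zeta_t=\Sigma^\top\nabla U(t,X_t)$. For $t\le s$ in $\mathcal I$, define

$$\mathcal E_{t,s}=\exp\Big(\theta\int_t^s\zeta_r^\top dW_r-\frac{\theta^2}2\int_t^s|\zeta_r|^2dr\Big),\qquad \Xi_{t,s}=\theta\int_t^s\Big(\tfrac12|v_r|^2_R+\delta_r^\top\partial_{\bar x}U(r,X_r)\Big)dr.$$

We always have $\mathbb E_t\mathcal E_{t,s}\le1$. Equality holds if $\sup_{r\in[t,s]}|X_r|^2$ has a finite exponential moment of some positive order. This follows from Novikov's criterion on a fine partition (Karatzas and Shreve, 1991, Corollary 3.5.14).

**Theorem 3.** For $t\le s$ in $\mathcal I$,

$$L_{t,s}:=\exp\big\{\theta\big(C_t-C_s+U(s,X_s)-U(t,X_t)\big)\big\}=\mathcal E_{t,s}\,e^{\Xi_{t,s}}.\tag{14}$$

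If $v=0$ and $\delta=0$ a.e. on $[t,T]\times\Omega$, then

$$\mathbb E_te^{\theta C_t}=e^{\theta U(t,X_t)}.\tag{15}$$

Moreover, $U(t,\cdot)\ge0$ for all $t\in\mathcal I$.

*Proof.* Itô's formula, (12), and the identity $\frac12|u|_R^2+(Bu)^\top\partial_xU+\frac12|\partial_xU|^2_{\mathcal B}=\frac12|v|^2_R$ give

$$dU(r,X_r)+\big(\ell+\tfrac12|u|^2_R\big)dr=\Big(\tfrac12|v|^2_R+\delta^\top\partial_{\bar x}U-\tfrac\theta2|\zeta|^2\Big)dr+\zeta^\top dW_r.$$

This proves (14). If $v$ and $\delta$ vanish after $t$, then $X$ solves a linear equation with additive noise there. Hence $\mathbb E_t\mathcal E_{t,T}=1$ on each event $\{|X_t|\le j\}$, which proves (15). Starting this linear equation from an arbitrary point at time $t$ and using $C_t\ge0$ gives $U(t,\cdot)\ge0$. $\square$

### 4.3. Linear Feedback Representation of Every Equilibrium

By (2), and because $\varphi_k$ is affine, the mean field of any equilibrium has the above form with

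$$\delta^k_t=B_k\,\mathbb E^0_tv^k_t.\tag{16}$$

**Theorem 4.** In every equilibrium, and for every $k$,

$$u^k_t=\varphi_k(t,x^k_t,\bar x_t)\quad\text{a.e. on }\mathcal I\times\Omega.$$

*Proof.* Steps 1–4 show that all the $v^k$ vanish on some interval $[T-\tau,T]$. Step 5 extends this to $\mathcal I$.

Take $t_0$, $c_0$ and $\mathcal A$ from Theorem 2, increasing $t_0$ if necessary so that $t_0\in\mathcal I$. For $j\in\mathbb N$, let

$$E=\{\mathbb E^0_{t_0}e^{c_0\mathcal A}\le j\}\in\mathcal F^0_{t_0},\qquad \mathbb E_E[\,\cdot\,]=\mathbb E[\mathbf 1_E\,\cdot\,].$$

These events exhaust $\Omega$ up to a null set, and we work on one of them. The constants $c,c_1,c_2$ below do not depend on $j$ or on the parameters $\tau,\lambda,\varepsilon$. Constants written $c(j)$ may depend on $j$, but not on these parameters.

*Step 1: the errors.* For each type and $t\ge t_0$, put

$$Y_t=P_t-\partial_xU(t,X_t),\qquad y_t=p_t-\partial_xU(t,X_t).$$

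Theorem 1 gives $v=-R^{-1}B^\top y$ a.e. By Theorem 2, the quantities $|Y_t|$, $|y_t|$ and $|\nabla U(t,X_t)|$ are at most $c\sqrt{\mathcal A}$. So are $|v_t|$ and $|\delta_t|$, for a.e. $t$.

Apply the Cauchy–Schwarz inequality together with the supermartingale property of the stochastic exponential of $16\theta\int\zeta^\top dW$. For $t_0\le t\le s\le T$ and some $c_1>0$, this gives

$$\mathbb E_t\big(\mathcal E_{t,s}e^{|\Xi_{t,s}|}\big)^8\le\Big(\mathbb E_t\exp\Big\{120\,\theta^2\!\int_t^s|\zeta_r|^2dr+16|\Xi_{t,s}|\Big\}\Big)^{1/2}\le\mathbb E_te^{c_1(s-t)\mathcal A}.\tag{17}$$

Let $0<\tau\le\min(T-t_0,\,c_0/c_1)$. For $t\in[T-\tau,T]$, define

$$M_t=\mathbb E_tL_{t,T},\qquad G_t=\mathbb E_t[L_{t,T}Y_t]=M_ty_t,\qquad D_t=|M_t-1|+|G_t|.$$

The second expression for $G_t$ follows from $L_{t,T}=e^{\theta(C_t-U(t,X_t))}$. We have $D_T=0$. By (17), $\mathbb E_EM_t^8\le j$. Since also $y_t=G_t+(1-M_t)y_t$, we obtain

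$$\mathbb E_ED_t^4\le c(j),\qquad |y_t|\le c\sqrt{\mathcal A}\,D_t.\tag{18}$$

*Step 2: a recursion.* Let $\Theta=[\Pi\ \ \Lambda]\,\Sigma$, a deterministic matrix function. Differentiating (12) in $x$ and applying Itô's formula gives

$$d\,\partial_xU(r,X_r)=\big(-A^\top\partial_xU-\partial_x\ell+\Pi Bv_r+\Lambda\delta_r\big)dr+\Theta_r(dW_r-\theta\zeta_r\,dr).$$

Also $dP_r=(-A^\top P_r-\partial_x\ell)\,dr$. For $T-\tau\le t\le s\le T$ it follows that $Y_t=e^{A^\top(s-t)}Y_s+I+Z$, where

$$I=\int_t^se^{A^\top(r-t)}(\Pi Bv_r+\Lambda\delta_r)\,dr,\qquad Z=\int_t^se^{A^\top(r-t)}\Theta_r(dW_r-\theta\zeta_r\,dr).$$

Write $L,\mathcal E,\Xi$ for $L_{t,s},\mathcal E_{t,s},\Xi_{t,s}$. Girsanov's theorem, applied with the kernel $\mathbf 1_E\theta\zeta$, gives $\mathbb E_t\mathcal E=1$ and $\mathbb E_t[\mathcal EZ]=0$ on $E$. Using $L_{t,T}=L\,L_{s,T}$ and the tower property, we find

$$M_t-1=\mathbb E_t[L(M_s-1)]+\mathbb E_t[\mathcal E(e^\Xi-1)],$$

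$$G_t=\mathbb E_t\big[Le^{A^\top(s-t)}G_s\big]+\mathbb E_t[L(M_s-1)(I+Z)]+\mathbb E_t[LI]+\mathbb E_t[\mathcal E(e^\Xi-1)Z].$$

All terms are integrable on $E$ by (17) and Hölder's inequality. Put $\mathcal J=\int_t^s(|v_r|+|\delta_r|)\,dr$. Then $|I|\le c\mathcal J$ and $|e^\Xi-1|\le c\,e^{|\Xi|}\sqrt{\mathcal A}\,\mathcal J$. Therefore

$$D_t\le c\,\mathbb E_t\Big[\mathcal Ee^{|\Xi|}\big(1+|I|+|Z|\big)\big(D_s+\sqrt{\mathcal A}\,\mathcal J\big)\Big].\tag{19}$$

*Step 3: one short time step.* Let $\lambda\ge\max(1,c_1/c_0)$, $\varepsilon\in(0,1]$ and $h=\varepsilon/\lambda$, and suppose that $s-t\le h$. Define

$$\Omega_t=\{\mathbb E_te^{c_0\mathcal A}\le e^{c_0\lambda}\}.$$

Markov's inequality gives $\mathbb P(E\setminus\Omega_t)\le je^{-c_0\lambda}$.

On $\Omega_t$, Jensen's inequality gives $\mathbb E_te^{a\mathcal A}\le e^{a\lambda}$ for $0\le a\le c_0$. With $a=c_1h$, the right side of (17) is at most $e^{c_1}$. With $a=c_0/\lambda$, we get $\mathbb E_t\mathcal A^4\le c\lambda^4$. Further, $|I|+|Z|$ is bounded by $ch\sqrt{\mathcal A}$ plus the norm of a Wiener integral over $[t,s]$ with a bounded deterministic integrand. Since $h\sqrt\lambda\le1$, we have $\mathbb E_t(|I|+|Z|)^8\le c$ on $\Omega_t$.

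By Hölder's inequality, the weight $\mathcal K=\mathcal Ee^{|\Xi|}(1+|I|+|Z|)$ thus satisfies $\mathbb E_t\mathcal K^2\le c$ and $\mathbb E_t[\mathcal K^2\mathcal A]\le c\lambda$ on $\Omega_t$. The Cauchy–Schwarz inequality in (19) yields

$$D_t^2\le c\,\mathbb E_t\big[D_s^2+\lambda\mathcal J^2\big]\quad\text{on }E\cap\Omega_t.$$

On $E\setminus\Omega_t$ we use the fourth moment in (18). Altogether,

$$\mathbb E_ED_t^2\le c\,\mathbb E_ED_s^2+c\lambda h\int_t^s\mathbb E_E\big(|v_r|^2+|\delta_r|^2\big)dr+c(j)e^{-c_0\lambda/2}.\tag{20}$$

Set $\mathcal D(t)=\sum_k\mathbb E_E(D^k_t)^2$, which is bounded by (18). Since $\mathbb P(E\cap\{\mathcal A>\lambda\})\le je^{-c_0\lambda}$, (18) and Hölder's inequality give

$$\sum_k\mathbb E_E|y^k_r|^2\le c\lambda\,\mathcal D(r)+c\sum_k\mathbb E_E\big[\mathcal A\,(D^k_r)^2\mathbf 1_{\{\mathcal A>\lambda\}}\big]\le c\lambda\,\mathcal D(r)+c(j)e^{-c_0\lambda/4}.$$

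The same bound holds for $\mathbb E_E|v^k_r|^2$, for a.e. $r$. It also holds for $\mathbb E_E|\delta_r|^2$, by (16) and because $E\in\mathcal F^0_{t_0}$. Insert these bounds into (20), sum over $k$, and use $\lambda h=\varepsilon$. For some $c_2\ge1$,

$$\mathcal D(t)\le c_2\,\mathcal D(s)+c_2\,\varepsilon^2\sup_{[t,s]}\mathcal D+c(j)e^{-c_0\lambda/4},\qquad 0\le s-t\le h.\tag{21}$$

*Step 4: removing the truncation.* Fix $\varepsilon=(2c_2)^{-1/2}$. Taking the supremum over $t$ in (21) gives

$$\sup_{[s-h,s]\cap[T-\tau,T]}\mathcal D\le2c_2\,\mathcal D(s)+c(j)e^{-c_0\lambda/4}.$$

Start from $\mathcal D(T)=0$ and cover $[T-\tau,T]$ in at most $1+\tau\lambda/\varepsilon$ steps. Then

$$\sup_{[T-\tau,T]}\mathcal D\le c(j)\Big(1+\frac{\tau\lambda}\varepsilon\Big)(2c_2)^{1+\tau\lambda/\varepsilon}\,e^{-c_0\lambda/4}.$$

Choose $\tau$ so small that also $\tau\log(2c_2)<\varepsilon c_0/4$. This choice does not depend on $j$. Letting $\lambda\to\infty$ gives $\mathcal D=0$ on $[T-\tau,T]$. By (18), all the $y^k$ vanish there on $E$. Since $j$ is arbitrary, $v^k=0$ a.e. on $[T-\tau,T]\times\Omega$ for every $k$.

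*Step 5: continuation.* Let $t_1$ be the infimum of the $t\in\mathcal I$ such that all the $v^k$ vanish a.e. on $[t,T]\times\Omega$. Suppose that $t_1>\inf\mathcal I$. Then $v^k=0$ after $t_1$, and $\delta=0$ there by (16).

Any admissible control on $[0,t_1]$ extends to an admissible control by following $\varphi_k$ after $t_1$. By (15), the cost of this extension equals the cost in the game with horizon $t_1$ and terminal costs $U_k(t_1,\cdot)$. The equilibrium control is itself such an extension. Hence the restriction of the equilibrium to $[0,t_1]$ is an equilibrium of the shorter game.

The shorter game satisfies Assumptions 1–3, since $U_k(t_1,\cdot)\ge0$ by Theorem 3. Its solution of (12) is the restriction of $(U_k)$. Steps 1–4, applied to this game, show that the $v^k$ vanish on an interval to the left of $t_1$. This contradicts the definition of $t_1$. $\square$

### 4.4. Nash Equilibrium

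We can now state the main result. Write $\bar x_0=(\mathbb Ex^1_0,\dots,\mathbb Ex^K_0)$.

**Theorem 5.** Let Assumptions 1–3 hold.

**(a)** Let $T<T^*$. An equilibrium exists if and only if

$$\mathbb E\exp\{\theta_kU_k(0,x^k_0,\bar x_0)\}<\infty\quad\text{for all }k.\tag{22}$$

The $k$-th condition is automatic if $\theta_k<0$ or $x^k_0$ is bounded. When it exists, the equilibrium is unique up to null sets and is given by

$$u^k_t=\varphi_k(t,x^k_t,\bar x_t),\qquad d\bar x_t=\beta(t,\bar x_t)\,dt+\bar\sigma\,dw^0_t.\tag{23}$$

**(b)** Let $T=T^*$. There are initial laws, each supported on at most two points, for which no equilibrium exists.

**(c)** Let $T>T^*$, and suppose that $\Sigma_k\Sigma_k^\top>0$ for all $k$. Then no equilibrium exists for any initial states.

In particular, (13) is solvable on $[0,T]$ if and only if the game has an equilibrium from every initial time in $[0,T)$ and all bounded initial states. In that case each of these equilibria is unique.

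*Proof.* (a) Define $\bar x$ and $u^k$ by the linear system (1), (23). The difference $\mathbb E^0_tx^k_t-\bar x^k_t$ solves a homogeneous linear differential equation with zero initial value. So the consistency condition holds, and $\delta=0$. By (15), the feedback has cost $\theta^{-1}\log\mathbb Ee^{\theta U(0,X_0)}$.

For any admissible control, (14) reads

$$e^{\theta C_0}=e^{\theta U(0,X_0)}\,\mathcal E_{0,T}\,\exp\Big(\frac\theta2\int_0^T|v_t|^2_R\,dt\Big).$$

If $\theta<0$, then $\mathbb E_0\mathcal E_{0,T}\le1$ gives $\mathbb Ee^{\theta C_0}\le\mathbb Ee^{\theta U(0,X_0)}$.

If $\theta>0$ and the control has finite cost, then $\int_0^T|u_t|^2dt$ has a finite exponential moment. By Assumption 2, so does $\sup_t|X_t|^2$. Hence $\mathbb E_0\mathcal E_{0,T}=1$ and $\mathbb Ee^{\theta C_0}\ge\mathbb Ee^{\theta U(0,X_0)}$.

In both cases the feedback is optimal. Thus (23) is an equilibrium exactly when (22) holds. Since $\mathcal I=[0,T]$, Theorem 4 and (16) show that every equilibrium satisfies (23). The system (1), (23) has a pathwise unique solution, which proves (a).

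For (b) and (c), put $t^*=T-T^*\ge0$ and $\hat X=(X,1)$. Write $U_k(t,X)=\hat X^\top\hat{\mathbf H}_k(t)\hat X$ with $\hat{\mathbf H}_k(t)$ symmetric. By Theorem 3, $\hat{\mathbf H}_k(t)\ge0$ for $t>t^*$. By the definition of $T^*$, we can fix a type $k$ for which $\hat{\mathbf H}_k(t)$ is unbounded as $t\downarrow t^*$.

Consider any equilibrium. By Theorem 4, (15) holds for every $t>t^*$. Jensen's inequality then gives $\mathbb EU_k(t,X^k_t)\le J_k(u^k;\bar x)$ if $\theta_k>0$, and $\mathbb EU_k(t,X^k_t)\le\mathbb EC^k_0$ if $\theta_k<0$. Both bounds are finite. The matrix $\mathbf S(t)=\mathbb E[\hat X^k_t(\hat X^k_t)^\top]$ is continuous on $[0,T]$, and we have shown that

$$\sup_{t>t^*}\operatorname{tr}\big(\hat{\mathbf H}_k(t)\,\mathbf S(t)\big)<\infty.\tag{24}$$

It follows that no finite family of equilibria can have matrices $\mathbf S(t^*)$ with a positive definite sum. Otherwise, adding the bounds (24) would bound $\hat{\mathbf H}_k(t)$ near $t^*$.

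(b) Here $t^*=0$. Given a point $X=(x,\bar x)$, let $x^k_0$ equal $x$ or $2\bar x^k-x$, each with probability $\frac12$. Let $x^l_0=\bar x^l$ for $l\ne k$. An equilibrium with these initial laws satisfies $\mathbf S(0)\ge\frac12\hat X\hat X^\top$. Choose finitely many points $X$ whose vectors $\hat X$ span the whole space. By the preceding paragraph, at least one of them admits no equilibrium.

(c) Here $t^*>0$. It suffices to show that any equilibrium would have $\mathbf S(t^*)>0$. If not, $z^\top X^k_{t^*}$ is a.s. constant for some $z\ne0$. By (1) and (2),

$$d(z^\top X^k_t)=a_t\,dt+z^\top\Sigma_k\,dW^k_t,\qquad \mathbb E\int_0^Ta_t^2\,dt<\infty.$$

For $0<h<t^*$, the increment of $z^\top X^k$ over $[t^*-h,t^*]$ is then $\mathcal F^k_{t^*-h}$-measurable. It is therefore orthogonal to $z^\top\Sigma_k(W^k_{t^*}-W^k_{t^*-h})$. The Cauchy–Schwarz inequality gives

$$|\Sigma_k^\top z|^2\le\mathbb E\int_{t^*-h}^{t^*}a_t^2\,dt.$$

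Letting $h\downarrow0$ contradicts $\Sigma_k\Sigma_k^\top>0$.

The last assertion follows from (a), and from (b) applied with initial time $T-T^*$. $\square$

**Remark 3.** The condition in (c) holds when all the $\sigma_k$ and $\bar\sigma$ have full row rank. In the model of Section 2 it holds if $K=1$ and both noises are nondegenerate. It fails there for $K\ge2$, because all types share the same $\sigma_0$. Parts (a) and (b) have no such restriction.

The condition cannot simply be dropped. Take $dx=u\,dt$, $R=1$, $\ell=0$ and $g=\frac12(x-2\bar x)^2$. System (26) below gives $T^*=1$. Yet for deterministic $x_0$ and $T>1$, the constant control $x_0/(1-T)$ is an equilibrium.

### 4.5. Scalar Models on Arbitrary Horizons

**Theorem 6.** Let $n=K=1$, and let

$$\ell=\tfrac12Q(x-H\bar x-\eta)^2,\qquad g=\tfrac12\hat Q(x-H\bar x-\eta)^2,\qquad Q,\hat Q\ge0.$$

Suppose that

$$H\le1\qquad\text{and}\qquad\theta\big(|\sigma|^2+|\sigma_0|^2\big)\le BR^{-1}B^\top.\tag{25}$$

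Then $T^*=\infty$. Consequently, for bounded initial states the game has exactly one equilibrium on every horizon.

*Proof.* Put $z=x-\bar x$, $\bar H=1-H$, $s_1=\theta|\sigma|^2$ and $s_0=\theta|\sigma_0|^2$. Write the quadratic part of $U$ as $\frac12\kappa_1z^2+\kappa_2z\bar x+\frac12\kappa_3\bar x^2$. In reversed time, (12) gives

$$\begin{aligned}\dot\kappa_1&=2A\kappa_1+Q-(\mathcal B-s_1)\kappa_1^2+s_0\kappa_2^2,\\ \dot\kappa_2&=(2A+F)\kappa_2+\bar HQ+(s_1\kappa_1+s_0\kappa_3-\mathcal B\kappa_2)\kappa_2,\\ \dot\kappa_3&=2(A+F)\kappa_3+\bar H^2Q+(\mathcal B+s_1)\kappa_2^2-2\mathcal B\kappa_2\kappa_3+s_0\kappa_3^2,\end{aligned}\tag{26}$$

with initial value $\hat Q\,(1,\bar H,\bar H^2)$. Theorem 3, which applies for every horizon, gives $\kappa_1,\kappa_3\ge0$ and $\kappa_1\kappa_3\ge\kappa_2^2$ on $[0,T^*)$. The second equation and $\bar H\ge0$ give $\kappa_2\ge0$. Suppose that $T^*<\infty$. We obtain a contradiction by showing that the solution is bounded.

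If $\theta<0$, discard the nonpositive terms in (26). Gronwall's inequality then bounds $\kappa_1$, $\kappa_2$ and $\kappa_3$ in turn.

Let $\theta>0$. If $\bar H=0$ or $Q=\hat Q=0$, then $\kappa_2=\kappa_3=0$ and $\dot\kappa_1\le2A\kappa_1+Q$, so the solution is bounded. Otherwise $\kappa_2>0$ on $(0,T^*)$. The derivative of $1/\kappa_2$ is at most $|2A+F|/\kappa_2+\mathcal B$. Hence $1/\kappa_2$ is bounded on $[T^*/2,T^*)$, and we work on this interval.

The ratios $r_1=\kappa_1/\kappa_2$ and $r_3=\kappa_3/\kappa_2$ satisfy

$$\begin{aligned}\dot r_1&=-Fr_1+\frac{Q(1-\bar Hr_1)}{\kappa_2}+\mathcal B\kappa_2\,r_1(1-r_1)+s_0\kappa_2(1-r_1r_3),\\ \dot r_3&=Fr_3+\frac{\bar HQ(\bar H-r_3)}{\kappa_2}+\mathcal B\kappa_2(1-r_3)+s_1\kappa_2(1-r_1r_3).\end{aligned}$$

We have $r_1r_3\ge1$ and $r_1(1-r_1)\le1-r_1$. Therefore both functions $\varrho_i=(r_i-1)_+$, $i=1,3$, satisfy

$$\dot\varrho_i\le c(1+\varrho_i)-\mathcal B\kappa_2\varrho_i\quad\text{a.e.}$$

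It follows that $\varrho_i$ is bounded and that $\mathcal B\kappa_2\varrho_i$ is integrable up to $T^*$. Since $s_0+s_1\le\mathcal B$,

$$\frac{\dot\kappa_2}{\kappa_2}\le c+\kappa_2(s_1r_1+s_0r_3-\mathcal B)\le c+\mathcal B\kappa_2(\varrho_1+\varrho_3).$$

Thus $\kappa_2$ is bounded, and so are $\kappa_1$ and $\kappa_3$. The last claim follows from Theorem 5(a). $\square$

**Remark 4.** For risk-averse agents with $\mathcal B>0$, neither inequality in (25) can be relaxed without restricting the other data. Take $A=F=Q=0$ and $\hat Q>0$. If $H=0$, all the $\kappa_i$ solve $\dot\kappa=(s_0+s_1-\mathcal B)\kappa^2$, which blows up when $s_0+s_1>\mathcal B$. If $H>1$, then $\kappa_2<0$ and $\dot\kappa_2\le-\mathcal B\kappa_2^2$, so again $T^*<\infty$.

## 5. Application: An Interbank Market Model

We consider the model of Carmona et al. (2015) in the risk-sensitive form of Ren and Firoozi (2024). The log-reserve of a representative bank satisfies

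$$dx_t=\big(a(\bar x_t-x_t)+u_t+b(t)\big)dt+\sigma\sqrt{1-\rho^2}\,dw_t+\sigma\rho\,dw^0_t,\qquad 0\le\rho\le1.$$

The running cost is $\frac12q(\bar x-x)^2-\xi(\bar x-x)u+\frac12u^2$ and the terminal cost is $\frac12\hat q(\bar x-x)^2$, where $q\ge\xi^2$ and $\hat q\ge0$. Define

$$\chi(z)=\big(\theta\sigma^2(1-\rho^2)-1\big)z^2-2(a+\xi)z+q-\xi^2,$$

and let $\Pi$ solve $-\dot\Pi_t=\chi(\Pi_t)$ with $\Pi_T=\hat q$.

**Proposition 7.** If $\chi>0$ on $[\hat q,\infty)$, then $T^*=\int_{\hat q}^\infty dz/\chi(z)$. Otherwise $T^*=\infty$.

For $T<T^*$, an equilibrium exists if and only if $\mathbb E\exp\{\frac\theta2\Pi_0(x_0-\mathbb Ex_0)^2\}<\infty$. It is then unique, and

$$u_t=(\xi+\Pi_t)(\bar x_t-x_t),\qquad \bar x_t=\mathbb Ex_0+\int_0^tb(s)\,ds+\sigma\rho\,w^0_t.\tag{27}$$

If $T>T^*$, $\sigma\ne0$ and $0<\rho<1$, no equilibrium exists.

*Proof.* With the control $u-\xi(\bar x-x)$, the model has the form of Section 3, with $F=-A=a+\xi$ and $\ell=\frac12(q-\xi^2)(x-\bar x)^2$. Substitution shows that

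$$U(t,x,\bar x)=\tfrac12\Pi_t(x-\bar x)^2+\tfrac12\sigma^2(1-\rho^2)\int_t^T\Pi_s\,ds$$

solves (12), with $\beta=b$. Since $\chi(0)\ge0$, the function $\Pi$ is nonnegative. In reversed time it stays bounded unless $\chi>0$ on $[\hat q,\infty)$. In that case, separation of variables gives its lifetime. The remaining claims follow from Theorem 5(a) and (c). $\square$

By (27), for $T<T^*$ the equilibrium market state does not depend on $\theta$. Neither does the probability that it crosses a default threshold. Ren and Firoozi (2024) report numerically that this probability decreases with risk aversion. Proposition 7 shows that, for $T<T^*$, no equilibrium of the model behaves in this way, whether linear or not. Risk sensitivity does affect the dispersion of reserves around the market state, and it affects whether an equilibrium exists.

## 6. Conclusion

For nonnegative quadratic costs and sub-Gaussian initial states, the Riccati system describes all finite-cost equilibria of the LQG risk-sensitive MFG with common noise for as long as it is solvable. Its lifetime is exactly the threshold for existence from all initial times and all bounded initial states. This holds for risk-averse, risk-seeking and mixed populations.

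We have not classified the initial laws that admit an equilibrium when $T=T^*$, or when $T>T^*$ and the noise is degenerate. It also remains open whether uniqueness persists for heavy-tailed initial states, and whether all finite-population Nash equilibria converge to (23).
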